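# The Visible Tensor Rank of Learning in Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The changes in connectivity that accompany learning must usually be inferred from a few neurons in a much larger circuit. A recent proposal is to stack the weight matrices of successive trials into a tensor, and to estimate its rank by fitting recurrent networks to activity. Whether activity determines this rank is unknown. We study the *visible rank*, the smallest tensor rank with which networks of unrestricted size can reproduce the responses. For a generic, sufficiently wide linear network with $m$ inputs, $d$ outputs and rank-$R$ learning over $K$ trials, we prove that the visible rank is exactly $\min(R,R^*)$, where $R^*$ lies within $(m+d)/2$ of $\sqrt{Kmd}$. At rank $R^*$ every data set can be fitted, using almost any learning curves chosen in advance. With one input and one output, $R$ components reproduce $R^2+R+1$ arbitrary trials and no more. We next show that, given more than three times that many trials, the responses determine each learning curve precisely up to a Möbius transformation. Finally, we show that smooth learning and saturating neurons hide still more of the rank. These results identify which conclusions of a low-tensor-rank fit survive the presence of unrecorded neurons.

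## 1 Introduction

Recurrent neural networks (RNNs) with low-rank connectivity give interpretable accounts of neural computation [1] and can be fitted to population recordings [2]. Low-rank structure also arises during training [3]. Pellegrino, Cayco-Gajic and Chadwick [4] extended this picture to the whole course of learning. They stacked the weight matrices of all trials into a 3-tensor, and found that a model with five rank-one components accounts for motor cortical activity during adaptation. They also recovered the rank of a simulated network from its activity, and bounded the tensor rank produced by gradient descent in linear RNNs.

Reading such a fit as a statement about synapses requires a converse: responses that can be fitted at low tensor rank should come from learning of low tensor rank. Unrecorded neurons make this doubtful, since a large static circuit can route signals through a few plastic synapses in many ways. We therefore ask how much of the tensor rank of learning can be seen in the responses, when nothing is assumed about the size of the circuit.

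**Main contributions.** We first answer this question for linear RNNs. The true rank is generically visible until it reaches a ceiling that grows as the square root of the number of trials. At the ceiling, the low-tensor-rank hypothesis fits all data. Next, we determine what the responses reveal about the time course of each component. With enough trials, the only ambiguities are the order of the components and one Möbius map per component. Finally, we give three situations in which less of the rank is visible: narrow circuits, analytic learning trajectories, and tanh neurons.

## 2 The visible rank of learning

**The weight tensor.** On trial $k\in\{1,\dots,K\}$, with $K\ge2$, a network of $n$ neurons receives $\mathbf u(t)\in\mathbb R^m$ and produces $\mathbf y(t)\in\mathbb R^d$ for $0\le t\le T$:

$$\dot{\mathbf x}=W^{(k)}\phi(\mathbf x)-\mathbf x+B\mathbf u,\qquad \mathbf y=D\phi(\mathbf x),\qquad W^{(k)}=W_0+\sum_{r=1}^R c_r^{(k)}\,\mathbf a_r\otimes\mathbf b_r .\tag{1}$$

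We say that the network has $R$ *components*, with *trial factors* $\mathbf c=(c_r^{(k)})\in\mathbb R^{K\times R}$. The static weights $W_0$ are arbitrary. The least possible $R$ is the tensor rank of the weight changes, the quantity measured for task-trained networks in [4].

A network is *generic* if the entries of $W_0,B,D,\mathbf a_r,\mathbf b_r,\mathbf c$ are algebraically independent over $\mathbb Q$. This has probability one under any distribution with a density. For a generic network with $R\le n$, the weight changes have tensor rank exactly $R$, because $W^{(2)}-W^{(1)}$ already has matrix rank $R$.

**Responses.** Unless stated otherwise, $\phi=\mathrm{id}$ and $\mathbf x(0)=0$. The response to every input is then determined by

$$\mathbf h=(h^{(1)},\dots,h^{(K)}),\qquad h^{(k)}(t)=De^{t(W^{(k)}-I)}B .$$

By a *data set* we mean any $K$-tuple of integrable $d\times m$ kernels on $[0,T]$. We use the norm $\max_k\sum_{ij}\int_0^T|h_{ij}^{(k)}|\,dt$, which is equivalent to the largest output produced by inputs bounded by one.

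**Visible rank.** Let $\mathcal H(\mathbf c)$ be the closure of the set of responses of all linear networks, of any width, with trial factors $\mathbf c$. We call $\mathbf c$ *compatible* with $\mathbf h$ if $\mathbf h\in\mathcal H(\mathbf c)$. The *visible rank* of $\mathbf h$ is the least $R$ such that

$$\mathbf h\in\overline{\textstyle\bigcup_{\mathbf c\in\mathbb R^{K\times R}}\mathcal H(\mathbf c)} .$$

It is the rank at which the error of an ideal fitting procedure reaches zero. At any smaller rank the error stays above a positive constant, however many neurons the model has.

## 3 Related work

**Inferring learning from activity.** The closest work is [4], where recovery of the rank is supported by simulation. Hypernetworks have since been used to infer weights that vary across contexts [5]. Ger and Barak [6] separate the overlaps of a low-rank RNN into those that affect its function and those that affect only its learning. Their analysis concerns a given architecture, whereas we minimise over all architectures.

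**Identifiability with hidden neurons.** A single minimal linear system is determined by its responses up to a change of basis [7]. A generic tanh network is determined up to permutations and signs [8]. Fits to partial recordings can nevertheless suggest the wrong mechanism [9]. These results concern one weight matrix, while the tensor rank is a joint property of many. Our lower bound eliminates parameters by differentiation, in the spirit of differential-algebraic identifiability [10]. Our use of generic trials is related to Sontag's bound on the number of experiments needed for identification [11].

**Networks with tunable elements.** Writing a system as a fixed block in feedback with variable gains is standard in robust control [12] and in models of programmable wave systems, where the parameters are known to be ambiguous [13]. It is classical that a fixed circuit acts on a tunable element by a Möbius map; see [14]. Theorem 2 shows that these maps account for all of the ambiguity in the trial factors. The known bound $\operatorname{rank}(\hat h^{(k)}(s)-\hat h^{(l)}(s))\le R$ on transfer functions [14] holds at any width, but cannot certify a rank above $\min(m,d)$. Giving each trial its own pathway costs $(K-1)\min(m,d)$ components. Theorem 1 locates the answer between these two bounds.

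**Square-root constructions.** Paterson and Stockmeyer [15] showed that evaluating a polynomial of degree $p$ takes on the order of $\sqrt p$ nonscalar multiplications. Our parameter count is analogous to theirs, and we use their splitting of exponents in Theorem 3. The number $R^2+R+1$ is also the classical dimension of the variety of principal minors of a matrix of order $R+1$ [16]. Our tanh construction is a version of the idea that fixed-weight networks can emulate learning [17].

## 4 Responses reveal the tensor rank up to a square-root ceiling

**The feedback form.** The static part of a network matters only through the filters that connect its inputs, outputs and components. For a $(d+R)\times(m+R)$ matrix $M$ and $Z=\operatorname{diag}(z_1,\dots,z_R)$, write

$$M=\begin{pmatrix}E&P\\ Q&G\end{pmatrix},\qquad \Phi(M,z)=E+PZ(I-GZ)^{-1}Q,\qquad \Phi_{\mathbf c}(M)=\big(\Phi(M,c^{(k)})\big)_{k=1}^K ,$$

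where $E$ is $d\times m$. We use this formula both for numerical matrices and for matrices over $\mathcal A=L^1[0,T]$, where products are convolutions. Hats denote Laplace transforms.

**Lemma 1.** *The map $\Phi_{\mathbf c}$ is defined and continuous on all matrices over $\mathcal A$, and $\mathcal H(\mathbf c)$ is the closure of its image. The network (1) has $\mathbf h=\Phi_{\mathbf c}(M)$ and $\hat{\mathbf h}(s)=\Phi_{\mathbf c}(\hat M(s))$, where*

$$M(t)=\begin{pmatrix}D\\ \mathbf b^{\top}\end{pmatrix}e^{t(W_0-I)}\begin{pmatrix}B&\mathbf a\end{pmatrix}$$

*and $\mathbf a,\mathbf b$ have columns $\mathbf a_r,\mathbf b_r$. With $L(m+R)$ neurons, one can prescribe either the values $\hat M(0),\dots,\hat M(L-1)$ or the first $L$ Taylor coefficients of $\hat M$ at $0$.*

**Main result.** The lemma reduces the question to the geometry of $\Phi_{\mathbf c}$.

**Theorem 1.** *There is an integer $R^*$, depending only on $K,m,d$, with the following properties.*

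1. *The inequality $R^*\le R$ holds if*
$$K\le\Big(\Big\lfloor \frac Rm\Big\rfloor+1\Big)\Big(\Big\lfloor \frac Rd\Big\rfloor+1\Big)-\Big\lceil \frac R{md}\Big\rceil,\tag{2}$$
*and only if*
$$Kmd\le (R+m)(R+d)-R.\tag{3}$$
*In particular, $\sqrt{Kmd}-\frac{m+d}2\le R^*\le\lceil\sqrt{Kmd}\,\rceil$.*
2. *Almost every $\mathbf c\in\mathbb R^{K\times R^*}$ is compatible with every data set.*
3. *A generic linear network with $R\ge1$ components has visible rank exactly $R'=\min(R,R^*)$, provided $n\ge KR'(R'+m)$. If $2(R+m)(R+d)\le Kmd$, then $n\ge\lceil 2R/(md)\rceil(R+m)$ is enough.*

Conditions (2) and (3) coincide whenever $m$ and $d$ divide $R$. For $m=d=1$, the ceiling is therefore the least $R$ with $R^2+R+1\ge K$. Five components reproduce any 31 trials, and 32 components reproduce any 1000 trials, even if the true weights are drawn afresh on each trial.

To see where the square comes from, place $R$ plastic synapses in series, with gains $w_1,\dots,w_R$. The direct path has gain $w_1\cdots w_R$. A weak static connection between two of the $R+1$ nodes either skips a stretch of the chain or repeats it. Each of these $R(R+1)$ connections contributes a different monomial in the gains, and each can carry its own temporal filter.

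The theorem has two consequences for inference. At the ceiling, a good fit carries no information about learning, since the trial factors could have been chosen before seeing the data. Below the ceiling, no number of hidden neurons can make generic learning appear to have lower rank than it does. Recordings with many outputs and trials have a high ceiling, so for linear circuits the theorem supports the procedure of [4].

**Tests that require no fitting.** The proof of claim 3 gives identities obeyed by every network of a given rank. For $m=d=R=1$, differentiating $\hat h^{(k)}=\hat E+\hat P\hat Q\,c^{(k)}/(1-\hat Gc^{(k)})$ in $s$ shows that all trials solve the same Riccati equation. Any four trials therefore satisfy

$$\det\big[\,\delta,\;\; h^{(k)},\;\; h^{(k)}*h^{(k)},\;\; t\,h^{(k)}\,\big]_{k=1}^4=0,$$

where $\delta$ is the Dirac impulse and the determinant is expanded using convolution.

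## 5 Responses determine the trial factors up to Möbius maps

Trial factors are used to describe the time course of learning, for example to distinguish changes that reverse during washout from changes that persist [4]. We next ask which of their features are fixed by the responses.

**Equivalent trial factors.** Call $\mathbf c,\mathbf c'\in\mathbb R^{K\times R}$ *equivalent* if, after reordering the components,

$$c_r'^{(k)}=g_r\big(c_r^{(k)}\big)\quad\text{for all }r,k,$$

where each $g_r$ is a real Möbius map, that is, a nonconstant ratio of affine functions.

**Theorem 2.**

1. *Equivalent trial factors are compatible with exactly the same data sets.*
2. *Let $\mathbf h$ be the response of a generic linear network with trial factors $\mathbf c\in\mathbb R^{K\times R}$. Suppose $K>3(R^2+R+1)$ and $n\ge(KR+1)(R+1)$. Then every $\mathbf c'\in\mathbb R^{K\times R}$ compatible with $\mathbf h$ is equivalent to $\mathbf c$.*

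A single input and output suffice for claim 2, and no genericity is required of $\mathbf c'$. For $m=d=1$ and $R\ge2$, the number of trials is optimal to within a factor of three, by claim 2 of Theorem 1.

Hidden neurons thus cannot mix the trial factors of different components, and the cross-ratios of each factor over four trials are identifiable. The shape of a factor is not. The exponential $1-e^{-k/\tau}$ is equivalent to the sigmoid $1/(1+e^{-(k-k_0)/\tau})$ for every onset $k_0$, so responses need not reveal which component changed first. Möbius maps also preserve an exact return to baseline, but not the size of a partial return.

## 6 Narrow circuits, smooth learning and saturation hide more of the rank

Theorem 1 concerns wide linear networks with generic trial factors. Relaxing these assumptions can lower the rank needed for a fit.

**Theorem 3.**

1. *A linear network with $n\ge m$ neurons has visible rank at most $(m+d)n$.*
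2. *Let $W(\theta)$ be real analytic on $[0,1]$, and fix $B,D$. There are $C,\kappa>0$ with the following property. For all $R$, all $K$ and all $\theta_1,\dots,\theta_K\in[0,1]$, the linear network with $W^{(k)}=W(\theta_k)$ is reproduced to error $Ce^{-\kappa R^2}$ by a linear network with $R$ components.*
3. *Consider a tanh network with $n$ neurons, $\mathbf x(0)=0$ and an arbitrary weight tensor. Let $\varepsilon>0$, and let $\mathbf c\in\mathbb R^K$ have distinct entries. There is a tanh network with $2Kn+K+2$ neurons, a fixed initial state and one component, with trial factor $\mathbf c$, whose output is within $\varepsilon$ of the original on every trial, for all $t\le T$ and all inputs with $\|\mathbf u\|_\infty\le1$.*

The first two claims apply to gradient-based learning. For initial weights of rank $R_0$, the analysis in [4] confines a linear network to a subspace of dimension $N=2R_0+m+d$, which bounds the tensor rank by $N^2$. By claim 1, at most $(m+d)N$ of this is visible. Claim 2 covers gradient flow on a fixed squared-error loss over a bounded training interval. A steep fall of error with rank is therefore guaranteed by analyticity alone.

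The proofs of Lemma 1 and Theorems 1–3 are in Supplementary Material A–D.

## 7 Discussion

**Summary.** In generic wide linear RNNs, the tensor rank of learning can be read from the responses up to a ceiling of about $\sqrt{Kmd}$, and not beyond it. With enough trials, each trial factor can also be read, up to a Möbius map. Both statements allow the competing model arbitrarily many neurons.

**Modelling limitations and future work.** We assume that the full response of each trial is known. The error floor below the visible rank is positive, but we do not estimate it. The identifiability statements are generic, and need not hold on special families such as exact gradient trajectories.

Our constructions may use large weights and fast neurons, and need not be stable beyond the trial. The models fitted in [4] have a fixed width and no free static weights, so our results do not show those fits to be spurious. For tanh networks, they show that some restriction of this kind is necessary for a fitted rank to be informative. It remains open to determine the visible rank under bounds on the weights, and to close the gap between (2) and (3) for general $m$ and $d$.

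**Broader impact.** The results suggest comparing a fitted rank with the ceiling $R^*$, and basing conclusions about trial factors on Möbius-invariant features. They apply equally to other linear systems that are reconfigured through a few scalar gains.

# Supplementary Material

## A The feedback form

Adjoin the Dirac impulse to $\mathcal A$ as a unit, and identify real numbers with its multiples. For each $\lambda\ge0$, the result is a commutative Banach algebra under

$$\|\alpha+f\|_\lambda=|\alpha|+\int_0^Te^{-\lambda t}|f(t)|\,dt .$$

For matrices we sum the norms of the entries. These norms are equivalent for all $\lambda$, and $\|f\|_\lambda\to0$ as $\lambda\to\infty$ for every $f\in\mathcal A$.

Let $e_\mu(t)=\mu e^{-\mu t}$. Then $\|e_\mu\|_\lambda\le1$, and $e_\mu^{\,j}f\to f$ as $\mu\to\infty$ for every $f\in\mathcal A$ and every convolution power $j$. We write $C_k=\operatorname{diag}(c^{(k)})$.

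*Proof of Lemma 1.* If $G$ has entries in $\mathcal A$, then $\|GC_k\|_\lambda<1$ for large $\lambda$, so $I-GC_k$ is invertible. Inversion is continuous in a Banach algebra, hence so is $\Phi_{\mathbf c}$.

Put $\mathbf v=\mathbf b^\top\mathbf x$. Variation of constants gives $\mathbf v=Q\mathbf u+GC_k\mathbf v$ and $\mathbf y=E\mathbf u+PC_k\mathbf v$. Eliminating $\mathbf v$ gives both formulas for the response.

Conversely, take $L$ layers of $m+R$ neurons. Let $W_0$ copy each layer to the next, let $(B\ \ \mathbf a)$ be the identity onto the first layer, and let $\binom{D}{\mathbf b^\top}=(M_1\cdots M_L)$ be arbitrary. Then

$$M(t)=e^{-t}\sum_{l=1}^LM_l\frac{t^{l-1}}{(l-1)!},\qquad \hat M(s)=\sum_{l=1}^L\frac{M_l}{(s+1)^l}.$$

As $L$ varies, these kernels are dense by the Weierstrass theorem, which identifies $\mathcal H(\mathbf c)$. The last assertion is polynomial interpolation in the variable $(s+1)^{-1}$. ∎

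## B The visible rank

In this section we prove Theorem 1. Let $\omega_R$ be the largest rank of the differential of $M\mapsto\Phi_{\mathbf c}(M)$, over real $M$ and $\mathbf c\in\mathbb R^{K\times R}$. Define

$$R^*=\min\{R:\omega_R=Kmd\}.$$

### B.1 The value of the ceiling

*Proof of claim 1.* **Necessity.** For invertible diagonal $\Lambda$, the map $\Phi$ is unchanged by

$$(P,Q,G)\mapsto(P\Lambda^{-1},\ \Lambda Q,\ \Lambda G\Lambda^{-1}).\tag{4}$$

These orbits have dimension $R$ on the dense set where no row of $Q$ vanishes. Hence $\omega_R\le(R+m)(R+d)-R$. This bound increases with $R$, which proves (3).

**Sufficiency.** Differentiating in $M$ gives

$$\mathrm d\Phi=\begin{pmatrix}I&U\end{pmatrix}\mathrm dM\begin{pmatrix}I\\V\end{pmatrix},\qquad U=PZ(I-GZ)^{-1},\quad V=Z(I-GZ)^{-1}Q.$$

Partition the components into a $d\times m$ array of *chains*, where chain $(i,j)$ has $R_{ij}\ge0$ members. For $r$ in chain $(i,j)$, let column $r$ of $P$ be the $i$th unit vector and row $r$ of $Q$ the $j$th unit vector. Set $G_{rr'}=1$ if $r<r'$ lie in the same chain, and $G_{rr'}=0$ otherwise.

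Put $w_r=1+z_r$. Expanding the finite Neumann series shows that column $r$ of $U$ and row $r$ of $V$ each have one nonzero entry:

$$U_{ir}=\prod_{r'\le r}w_{r'}-\prod_{r'<r}w_{r'},\qquad V_{rj}=\prod_{r'\ge r}w_{r'}-\prod_{r'>r}w_{r'},$$

with products taken within the chain. Each entry of $\mathrm dM$ therefore affects only one entry of $\mathrm d\Phi$, and the $md$ entries can be varied independently.

As a function of $z$, entry $(i,j)$ ranges over the span $\mathcal S_{ij}$ of the monomials $\pi\sigma$. Here $\pi$ is the product of the $w_r$ over a prefix of a chain in row $i$, and $\sigma$ is the product over a suffix of a chain in column $j$. Empty products are allowed. There are $(R_{i\cdot}+1)(R_{\cdot j}+1)$ pairs $(\pi,\sigma)$, where $R_{i\cdot}$ and $R_{\cdot j}$ are row and column sums.

If $\pi\sigma$ contains a variable outside chain $(i,j)$, it determines one of the two factors, and hence both. Otherwise, number that chain from $1$ to $R_{ij}$, let $\pi$ end at position $\alpha$, and let $\sigma$ start after position $\beta$. The exponent at position $l$ is $1+\mathbf 1_{l\le\alpha}-\mathbf 1_{l\le\beta}$. This determines $(\alpha,\beta)$, except that the $R_{ij}+1$ pairs with $\alpha=\beta$ give the same monomial. Thus

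$$\dim\mathcal S_{ij}=(R_{i\cdot}+1)(R_{\cdot j}+1)-R_{ij}.$$

Evaluation at $K$ generic points maps a space of polynomials of dimension at least $K$ onto $\mathbb R^K$. So $\omega_R=Kmd$ if every $\dim\mathcal S_{ij}\ge K$.

Now give each chain $\lfloor R/(md)\rfloor$ members. Share the remaining ones among the rows as evenly as possible. Going through the rows in turn, assign them to cyclically consecutive columns. Then $R_{i\cdot}\ge\lfloor R/d\rfloor$, $R_{\cdot j}\ge\lfloor R/m\rfloor$ and $R_{ij}\le\lceil R/(md)\rceil$, which proves that (2) suffices.

Finally, the right side of (3) is at most $(R+\frac{m+d}2)^2$. The right side of (2) is an integer that is at least $(R^2+R+2)/(md)-1$, so (2) holds whenever $Kmd\le R^2+R+1$. The stated bounds on $R^*$ follow. ∎

### B.2 Every data set fits at the ceiling

A surjective differential usually gives only local information. Here it gives a global statement, because every data set is small in one of the norms $\|\cdot\|_\lambda$.

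*Proof of claim 2.* For $R=R^*$, some $Kmd\times Kmd$ minor of the differential is a nonzero rational function of $(M,\mathbf c)$. For almost every $\mathbf c$ it remains nonzero as a function of $M$. Fix such a $\mathbf c$ and any data set $\mathbf h$. Let $\gamma=\max|c_r^{(k)}|$, and let $\varepsilon>0$ satisfy $\varepsilon\gamma\le1/4$.

Choose a real matrix $M_0$ with $\|M_0\|\le\varepsilon$ at which the differential is onto. The analytic implicit function theorem gives a convergent power series $\psi$, without constant term, such that

$$\Phi_{\mathbf c}(M_0+\psi(Y))=\Phi_{\mathbf c}(M_0)+Y .$$

An identity of convergent power series remains valid for sufficiently small elements of a commutative Banach algebra. Taking $\lambda$ large, we may substitute $Y=\mathbf h$. We obtain a matrix $M_1=\psi(\mathbf h)$ over $\mathcal A$, with $\|M_1\|_\lambda\le\varepsilon$, such that

$$\Phi_{\mathbf c}(M_0+M_1)-\Phi_{\mathbf c}(M_0)=\mathbf h.\tag{5}$$

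It remains to remove the instantaneous term $M_0$. Expanding in Neumann series,

$$\Phi_{\mathbf c}(e_\mu M_0+M_1)-\Phi_{\mathbf c}(e_\mu M_0)=\sum_{j\ge0}e_\mu^{\,j}f_j,$$

where $f_j$ collects the terms with exactly $j$ factors from $M_0$ and at least one from $M_1$. Each $f_j$ has entries in $\mathcal A$. Since $2\varepsilon\gamma<1$, we have $\sum_j\|f_j\|_\lambda<\infty$, and (5) gives $\sum_jf_j=\mathbf h$. By dominated convergence, the right side tends to $\mathbf h$ as $\mu\to\infty$.

In the unweighted norm, for every $\mu$ and $k$,

$$\|\Phi(e_\mu M_0,c^{(k)})\|_0\le\varepsilon+\frac{\varepsilon^2\gamma}{1-\varepsilon\gamma}\le2\varepsilon .$$

The matrix $e_\mu M_0+M_1$ has entries in $\mathcal A$, so by Lemma 1 the distance from $\mathbf h$ to $\mathcal H(\mathbf c)$ is at most $2\varepsilon$. Since $\varepsilon$ is arbitrarily small, $\mathbf h\in\mathcal H(\mathbf c)$. ∎

### B.3 No smaller rank fits a generic network

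*Proof of claim 3.* The visible rank is at most $R$ by definition, and at most $R^*$ by claim 2. Put $r=R'-1$, so that $\omega_r<Kmd$. Choose a positive integer $L$ with

$$L(Kmd-\omega_r)>Kr.\tag{6}$$

The choice $L=KR'$ always works. If $2(R+m)(R+d)\le Kmd$, then $R'=R$ and $\omega_r\le Kmd/2$, so $L=\lceil2R/(md)\rceil$ works. In both cases the hypothesis is $n\ge L(m+r+1)$.

**A separating polynomial.** Consider the first $L$ Taylor coefficients at $s=0$ of $\Phi_{\mathbf c}(M(s))$. Here $\mathbf c\in\mathbb R^{K\times r}$, and $M(s)$ is a polynomial matrix of degree less than $L$ for which $\Phi_{\mathbf c}(M(0))$ is defined. Let $J_r\subset\mathbb R^{KLmd}$ be the Zariski closure of these coefficient vectors, and define $J_{r+1}$ likewise. Both varieties are defined over $\mathbb Q$.

The differential with respect to the coefficients of $M(s)$ is multiplication by $\mathrm d\Phi_{\mathbf c}(M(s))$, modulo $s^L$. This matrix has rank at most $\omega_r$ over $\mathbb R[[s]]$. By its Smith normal form, its image modulo $s^L$ has real dimension at most $L\omega_r$. Varying $\mathbf c$ adds at most $Kr$ dimensions. By (6), $J_r$ is not the whole space.

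Now append a component whose row and column in $G$ are zero. Let its trial factor be the indicator of one trial, its row of $Q$ a unit vector, and its column of $P$ a unit vector times $\tau s^l$. This adds an arbitrary number $\tau$ to any chosen coordinate. If $J_{r+1}\subset J_r$, then $J_r$ would be invariant under all coordinate translations, and hence be the whole space. So there is a polynomial $F$ over $\mathbb Q$ that vanishes on $J_r$ but not on $J_{r+1}$. Since $0\in J_r$, it has no constant term.

**A continuous test.** Define

$$\mathcal F(\mathbf h)=F\Big(\big((-t)^l\,\mathbf h(t)/l!\big)_{0\le l<L}\Big)\in\mathcal A,$$

where products in $F$ are convolutions. This is continuous in $\mathbf h$.

If $\mathbf h$ is the response of a network, then $\mathcal F(\mathbf h)$ extends to an exponential polynomial on $[0,\infty)$. Its Laplace transform at $s$ is $F$ evaluated at the first $L$ Taylor coefficients of $\hat{\mathbf h}$ at $s$. By analyticity, $\mathcal F(\mathbf h)$ vanishes on $[0,T]$ if and only if this rational function of $s$ is zero. By Lemma 1, that is the case for every network with $r$ components. By continuity, $\mathcal F$ vanishes on every data set of visible rank at most $r$.

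For networks with $n$ neurons and $R$ components, the value of this Laplace transform at $s=0$ is a rational function over $\mathbb Q$ of the parameters. Since $n\ge L(m+r+1)$, the networks of Lemma 1, padded with unused neurons and components, attain a Zariski dense subset of $J_{r+1}$. The rational function is therefore nonzero, and so it does not vanish at a generic network. Such a network has visible rank greater than $r$. ∎

## C The trial factors

In this section we prove Theorem 2.

### C.1 Möbius maps are invisible

*Proof of claim 1.* Reordering components does not affect $\mathcal H(\mathbf c)$, and a constant added to a trial factor can be absorbed into $W_0$. We may thus assume that $\mathbf c$ and $\mathbf c'$ vanish on the first trial. The maps relating them then fix zero, so

$$c_r^{(k)}=\frac{\nu_r\,c_r'^{(k)}}{1-\gamma_rc_r'^{(k)}}$$

for real $\nu_r,\gamma_r$, with nonzero denominators. Define diagonal matrices by

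$$\Gamma_{rr}=\gamma_re_\mu,\qquad N_{rr}=\nu_r\prod_{l=1}^K\frac{1-\gamma_rc_r'^{(l)}e_\mu}{1-\gamma_rc_r'^{(l)}},\qquad \chi_k=NC_k'(I-\Gamma C_k')^{-1}.$$

The inverse cancels the numerator with $l=k$. Hence $\chi_k$ is a fixed polynomial in $e_\mu$, which becomes $C_k$ when $e_\mu$ is replaced by $1$.

Given $M$ over $\mathcal A$, the matrix $M'=\begin{pmatrix}E&PN\\Q&GN+\Gamma\end{pmatrix}$ also has entries in $\mathcal A$. From $I-(GN+\Gamma)C_k'=(I-G\chi_k)(I-\Gamma C_k')$ we get

$$\Phi(M',c'^{(k)})=E+P\chi_k(I-G\chi_k)^{-1}Q .$$

As $\mu\to\infty$, we have $P\chi_k\to PC_k$ and $G\chi_k\to GC_k$, so $\Phi_{\mathbf c'}(M')\to\Phi_{\mathbf c}(M)$. Lemma 1 gives $\mathcal H(\mathbf c)\subset\mathcal H(\mathbf c')$. The reverse inclusion follows by symmetry. ∎

### C.2 There is no other ambiguity

**Lemma 2.** *Suppose that several blocks of numbers are jointly algebraically independent over a field $\mathbb F$. Let $\mathbb F'$ be an extension of transcendence degree at most $\tau$. Then all but at most $\tau$ of the blocks are individually algebraically independent over $\mathbb F'$.*

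*Proof.* Suppose that $\tau+1$ blocks, with $N$ entries in total, are each dependent over $\mathbb F'$. Together with $\mathbb F'$, they generate a field of transcendence degree at most $\tau+N-(\tau+1)<N$ over $\mathbb F$. This contradicts their independence. ∎

*Proof of claim 2.* Keeping only the first input and output, we may assume $m=d=1$. Put $\rho=R^2+R+1$. Let $X_{\mathbf c}\subset\mathbb C^K$ be the Zariski closure of the image of $\Phi_{\mathbf c}$ on complex matrices. It is irreducible and defined over $\mathbb Q(\mathbf c)$, and by (4) it has dimension at most $\rho$. The corresponding statements hold for $X_{\mathbf c'}$. Since $\mathbf c$ is generic, Section B.1 shows that the projection of $X_{\mathbf c}$ to any $\rho$ trials is dense in $\mathbb C^\rho$.

**Step 1: the two varieties coincide.** Let $F$ be a polynomial over $\mathbb Q(\mathbf c')$ that vanishes on $X_{\mathbf c'}$. Since $\mathbf h\in\mathcal H(\mathbf c')$, the continuous test of Section B.3, with $L=1$, gives $F(\Phi_{\mathbf c}(\hat M(s)))=0$ identically in $s$.

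The entries of $\hat M(0),\dots,\hat M(KR)$ are rational functions over $\mathbb Q$ of $W_0,B,D,\mathbf a,\mathbf b$. By Lemma 1 they can take arbitrary values, so at a generic network they are algebraically independent over $\mathbb Q(\mathbf c)$. By Lemma 2, one of these $KR+1$ matrices remains independent over $\mathbb Q(\mathbf c,\mathbf c')$. Hence $F\circ\Phi_{\mathbf c}=0$. This proves $X_{\mathbf c}\subset X_{\mathbf c'}$, and comparing dimensions gives equality.

**Step 2: points of the variety have short descriptions.** We have $\Phi(M,z)=p_M(z)/q_M(z)$, where

$$p_M=\det\begin{pmatrix}E&-PZ\\Q&I-GZ\end{pmatrix},\qquad q_M=\det(I-GZ).$$

Both polynomials are multiaffine, meaning of degree at most one in each $z_r$, and both are invariant under (4). The closure of the points $[p_M:q_M]$ is thus a projective variety $\mathcal P$ over $\mathbb Q$ of dimension at most $\rho$.

Call a nonzero pair $(p,q)$ of multiaffine polynomials a *certificate* for $y\in\mathbb C^K$ if its coefficients generate a field of transcendence degree at most $\rho$ over $\mathbb Q$, and

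$$p(c^{(k)})=y_k\,q(c^{(k)})\quad\text{for all }k.\tag{7}$$

Since $\mathcal P$ is projective, the set of $y$ satisfying (7) for some point of $\mathcal P$ is Zariski closed. It contains the image of $\Phi_{\mathbf c}$, and hence $X_{\mathbf c}$. Scaling one coefficient to $1$, we see that every $y\in X_{\mathbf c}$ has a certificate.

By Lemma 2, $c^{(k)}$ is algebraically independent over the coefficients of a given certificate on all but at most $\rho$ trials. Applying (7) on such a trial shows that $q\ne0$ and that $y_k=(p/q)(c^{(k)})$.

Suppose that $y$, $y'$ and their entrywise product have certificates. Since $K>3\rho$, some $c^{(k)}$ is independent over the coefficients of all three. Evaluating there shows that the third ratio $p/q$ is the product of the first two, as rational functions of $z$.

**Step 3: the components cannot mix.** Every column $\mathbf c_r'$ lies in $X_{\mathbf c'}=X_{\mathbf c}$. Let $(p_r,q_r)$ be a certificate for it, and put $g_r=p_r/q_r$.

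No $g_r$ is constant. Otherwise $\mathbf c_r'$ would be constant on at least $K-\rho\ge\rho$ trials. On these trials, for generic $M$, we could eliminate the $r$th equation of $v=Q+GZv$ and write $\Phi$ with $R-1$ components. The projection of $X_{\mathbf c'}$ to $\rho$ such trials would then have dimension at most $(R-1)^2+R<\rho$, a contradiction.

For $t\in\mathbb Q^R$, the entrywise product $\prod_r(1+t_r\mathbf c_r')$ also lies in $X_{\mathbf c'}$. To obtain it, take $E=1$, $P_r=t_r$, $Q_r=1$ and $G_{rr'}=t_{r'}\mathbf 1_{r<r'}$. Setting some $t_r$ to zero gives all partial products. The pair $(q_r+t_rp_r,\,q_r)$ certifies $1+t_r\mathbf c_r'$. Multiplying in one factor at a time, Step 2 shows that the full product has a certificate $(p,q)$ with

$$\frac pq=\prod_{r=1}^R(1+t_rg_r).\tag{8}$$

Fix a variable $z_j$. Over the field of rational functions in the other variables, each $g_r$ is either constant or a Möbius function of $z_j$. In the latter case, the zero of $1+t_rg_r$ on the projective line moves injectively with $t_r\neq0$, while its pole stays fixed. After excluding finitely many values of each $t_r$, no factor in (8) vanishes identically and no zero cancels a pole. The degree of (8) in $z_j$ is then the number of $g_r$ that depend on $z_j$. But $p/q$ has degree at most one in $z_j$.

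Each of the $R$ variables therefore occurs in at most one of the $R$ nonconstant functions $g_r$. After reordering, $g_r=\alpha_r(z_r)/\beta_r(z_r)$ is a Möbius map, with $\alpha_r,\beta_r$ affine and coprime.

**Step 4: no trial is exceptional.** Suppose all $t_r\ne0$. The fraction $\prod_r(\beta_r+t_r\alpha_r)/\prod_r\beta_r$ is in lowest terms and involves every variable. Since $p$ and $q$ are multiaffine, they equal its numerator and denominator up to a common constant. By (7), on every trial,

$$\prod_r\Big(\beta_r(c_r^{(k)})+t_r\,\alpha_r(c_r^{(k)})\Big)=\prod_r\beta_r(c_r^{(k)})\;\prod_r\big(1+t_r\,c_r'^{(k)}\big).$$

This holds for all nonzero rational $t_r$, and hence as a polynomial identity in $t$. The left side is a nonzero polynomial, because $\alpha_r$ and $\beta_r$ have no common root. So every $\beta_r(c_r^{(k)})\ne0$, and comparing coefficients of $t_r$ gives $c_r'^{(k)}=g_r(c_r^{(k)})$. Finally, $g_r$ is real because it maps three distinct real numbers to real numbers. ∎

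## D Narrow, smooth and saturating networks

In this section we prove Theorem 3.

*Proof of claim 1.* We use a standard controllability canonical form. After an arbitrarily small perturbation, the first $n$ columns of $(B,\ W^{(k)}B,\ (W^{(k)})^2B,\dots)$ form a basis for every $k$. Express trial $k$ in this basis. The input matrix is then the same on all trials, and the weight matrix varies only in its last $m$ columns. The readout becomes a trial-dependent matrix $D^{(k)}$.

Add $d$ output neurons obeying $\dot{\mathbf y}=\mu(D^{(k)}\mathbf x-\mathbf y)$. The resulting network has the form (1), at most $(m+d)n$ of its weights vary, and its response $e_\mu\mathbf h$ tends to $\mathbf h$. Each varying weight is one component. ∎

*Proof of claim 2.* Let $\alpha=\lfloor R/(2d)\rfloor$, $\beta=\lfloor R/(2m)\rfloor$ and $p=(\alpha+1)(\beta+1)>R^2/(4md)$. The response $h(\theta)$ extends holomorphically to a neighbourhood of $[0,1]$, so its Chebyshev series converges geometrically. It is therefore within $C_0e^{-\kappa_0p}$, uniformly in $\theta$, of a polynomial of degree less than $p$. Following [15], write this polynomial as

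$$\sum_{i=0}^\alpha\sum_{j=0}^\beta\theta^{\,i(\beta+1)}\,\theta^{\,j}f_{ij},\qquad f_{ij}\in\mathcal A^{d\times m}.$$

Use $\alpha d+\beta m\le R$ components. Let $Z$ have diagonal blocks $\theta^{i(\beta+1)}I_d$ for $1\le i\le\alpha$, followed by $\theta^jI_m$ for $1\le j\le\beta$. Set

$$E=f_{00},\qquad P=(e_\mu I_d,\dots,e_\mu I_d,\ f_{01},\dots,f_{0\beta}),\qquad G=\begin{pmatrix}0&(f_{ij})_{i,j\ge1}\\0&0\end{pmatrix},$$

and let $Q$ stack the blocks $f_{10},\dots,f_{\alpha0},e_\mu I_m,\dots,e_\mu I_m$. Then $\Phi=E+PZQ+PZGZQ$ is the polynomial above, with each term multiplied by $1$, $e_\mu$ or $e_\mu^2$. Taking $\mu$ large and applying Lemma 1 proves the claim with $C=2C_0$ and $\kappa=\kappa_0/(4md)$. ∎

*Proof of claim 3.* Relabel the trials and choose thresholds so that $\theta_0<c^{(1)}<\theta_1<\dots<c^{(K)}<\theta_K$. One neuron starts at $1$ and has self-weight $1/\tanh1$, so it stays constant. All other neurons start at zero. The constant neuron drives $K+1$ neurons according to

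$$\dot\xi_j=-\xi_j+\lambda\,(c^{(k)}-\theta_j),\qquad 0\le j\le K.$$

These are the only weights that depend on $k$, and they form one component. For $1\le j\le K$, the signal $\gamma_j=1-\frac12(\tanh\xi_{j-1}-\tanh\xi_j)$ is a fixed linear combination of firing rates. As $\lambda\to\infty$, it tends to $\mathbf 1_{j\ne k}$ in $L^1[0,T]$.

Add $2K$ populations of $n$ neurons:

$$\dot{\mathbf x}_j^\pm=W^{(j)}\tanh\mathbf x_j^\pm-\mathbf x_j^\pm+B\mathbf u\pm\mu\gamma_j\mathbf 1,\qquad \mathbf y=\tfrac12\sum_{j=1}^KD\big(\tanh\mathbf x_j^++\tanh\mathbf x_j^-\big).$$

For fixed $\mu$, Grönwall's inequality shows that the states converge, uniformly in $t$ and $\mathbf u$, to those obtained with $\gamma_j=\mathbf 1_{j\ne k}$. In that limit, both $\mathbf x_k^+$ and $\mathbf x_k^-$ equal the state of the original network.

For $j\ne k$, put $\tau=1-e^{-t}$. Each coordinate of $\mathbf x_j^\pm$ is within $A\tau$ of $\pm\mu\tau$, where $A$ bounds the entries of $W^{(j)}\tanh\mathbf x+B\mathbf u$. For $\mu>A$, each coordinate of $\tanh\mathbf x_j^++\tanh\mathbf x_j^-$ is therefore bounded in absolute value by

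$$2A\tau\operatorname{sech}^2\big((\mu-A)\tau\big)\le\frac{2A}{\mu-A}.$$

Choosing first $\mu$ and then $\lambda$ large completes the proof. ∎
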